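# Erasing the Signs in Sketch-Based Linear Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tug-of-war hashing gives each feature a random sign before adding it into a table. The signs make inner product estimates unbiased, which is the usual explanation for its advantage over standard, unsigned hashing. We compare the two methods directly, for on-policy evaluation with fully random hash functions and the same table of size $m$. For every finite problem and every feature map, erasing the signs and centering the table multiplies the expected optimal ridge loss by at most $1+O(\kappa^{3/2}\log m/\sqrt m)$, provided this correction is small. Here $1/\kappa\le1$ is the normalized ridge penalty. It follows that unregularized SARSA(1) with standard hashing asymptotically does at least as well as any tug-of-war solution whose weights have normalized squared size $o((m/\log^2m)^{1/3})$. At size of order $\sqrt m$ this is false. Under a spectral condition saying that the table is overloaded, no restriction on the weights is needed. For SARSA($\lambda$), the comparison with bounded weights loses a factor $(1-\gamma\lambda)/(1-\gamma)$, which is tight up to a constant. For Monte Carlo updates, we also identify a step-size advantage of the signs that centering can supply instead.

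## 1 Introduction

Tile coding and other exhaustive feature constructions often produce more features than an agent can store weights for. Hashing them into a small table is the customary remedy. Bellemare, Veness and Bowling [2] proposed attaching a random sign to each feature, as in the count sketch [4] and feature hashing [17], and reported large gains on benchmark domains and Atari games. They asked whether this *tug-of-war hashing* approximates value functions better than standard hashing. Their evidence was experimental, since their error bound concerns tug-of-war hashing alone.

Later theory does not settle the question. Norm preservation by signed hashing is understood tightly [6]. Sketched ridge regression has precise asymptotics when the sketch is asymptotically free of the data [7, 10]. Pan et al. [9] observed that signed sketches can still bias value estimates substantially. For a single inner product, Li et al. [8] showed that subtracting a mean from the unsigned estimator [13] gives essentially the variance of the signed one. That calculation does not apply to learned weights, because they depend on the hash function. The only general comparison of learned approximations that we know is the elementary one: an unsigned table of size $2m$ can imitate a signed table of size $m$.

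We remove this factor of two, under a condition on the size of the weights.

- Theorem 2 compares the two ridge losses at equal table size, for penalties $1/\kappa$ with $1\le\kappa\ll(m/\log^2m)^{1/3}$. It makes no assumption on the number, sparsity, scale or correlation of the features.
- Corollary 1 and Theorem 3 transfer the comparison to unregularized SARSA($\lambda$). The first assumes bounded weights, and the second an overloaded table with no dominant feature. At $\lambda=1$ the signs then give no asymptotic advantage.
- Section 4 shows how signs can help: through very large weights, bootstrapping, and the step size. It also shows that the comparison cannot be reversed.

The proof views both methods as random perfect matchings of the same $2m$ vectors. One method adds the matched vectors and the other subtracts them. We change one pair at a time, and find that the leading effect favors addition because the Cauchy kernel is positive semidefinite. Interpolation with a remainder of known sign comes from the theory of diluted spin glasses [1, 5]. Keeping some vertices unmatched during the interpolation follows Salez [12].

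## 2 Background

Fix a finite MDP with discount $\gamma<1$, and a policy that induces an irreducible aperiodic chain on state-action pairs. Let $\mu$ be the stationary distribution, $D=\operatorname{diag}(\mu)$, and $Q$ the action-value function. We write $\langle U,V\rangle_\mu=U^TDV$ and $\operatorname{err}(V)=\|V-Q\|_\mu^2$. The feature matrix $\Phi$ has rows $\phi(s,a)\in\mathbb R^n$ and columns $\Phi_j$. Put $\Sigma=\Phi^TD\Phi$ and assume $\tau:=\operatorname{tr}\Sigma>0$. For $\lambda\in[0,1]$, define

$$\beta=\frac{1-\gamma\lambda}{1-\gamma},\qquad \gamma_\lambda=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}=1-\frac1\beta .$$

**Theorem 1** (Restated from Tsitsiklis and Van Roy [15]). *The $\lambda$-return operator $T^\lambda$ fixes $Q$ and is a $\gamma_\lambda$-contraction in $\|\cdot\|_\mu$. With nonincreasing step sizes that are square summable but not summable, the estimates of SARSA($\lambda$) converge almost surely to the unique solution of $V=\Pi T^\lambda V$, where $\Pi$ projects orthogonally onto the span of the features.*

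Linearly dependent features cause no difficulty, since the updates lie in the row space of the feature matrix. Pythagoras gives $\operatorname{err}(V)\le\gamma_\lambda^2\operatorname{err}(V)+\operatorname{err}(\Pi Q)$, so

$$\operatorname{err}(\Pi Q)\le\operatorname{err}(V)\le\beta\operatorname{err}(\Pi Q).\tag{1}$$

### 2.1 Hashing With and Without Signs

Let $m\ge2$. Draw $h(j)\in\{1,\dots,m\}$ and $\xi(j)\in\{\pm1\}$ uniformly and independently for all $j$. The *standard*, *tug-of-war* and *centered* feature matrices have columns

$$\hat\Phi_b=\sum_{h(j)=b}\Phi_j,\qquad \tilde\Phi_b=\sum_{h(j)=b}\xi(j)\Phi_j,\qquad \bar\Phi_b=\hat\Phi_b-\frac1m\sum_{b'}\hat\Phi_{b'} .$$

The span of $\bar\Phi$ lies in that of $\hat\Phi$. Centered predictions can be computed sparsely, by storing the sum of the weights alongside an ordinary table. We write $\hat Q_\lambda$ and $\tilde Q_\lambda$ for the limits of SARSA($\lambda$) with $\hat\Phi$ and $\tilde\Phi$.

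### 2.2 Concentration Inequalities

We use the tail bound

$$\Pr(\|X\|\ge t)\le 2d\exp\!\Big(-\frac{t^2}{2v+2at/3}\Big)\tag{2}$$

for a sum $X=\sum_lZ_l$ with $\|Z_l\|\le a$. It holds in each of the following settings.

- The $Z_l$ are symmetric $d\times d$ martingale differences, and $\|\sum_l\mathbb E[Z_l^2\mid\text{past}]\|\le v$ almost surely [14].
- The $Z_l$ are independent centered $d\times d$ matrices, and both $\sum_l\mathbb EZ_lZ_l^T$ and $\sum_l\mathbb EZ_l^TZ_l$ have norm at most $v$ [14].
- The $Z_l$ are independent centered vectors in a Hilbert space, $\sum_l\mathbb E\|Z_l\|^2\le v$, and $d=1$ [11].

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\ell=\log m$.

## 3 Comparing Standard and Tug-of-War Hashing

Define the *energy* of cell $b$ as $\nu_b=\frac12(\|\tilde\Phi_b\|_\mu^2+\|\bar\Phi_b\|_\mu^2)$, and let $\bar\nu$ be the average energy. Independence gives $\mathbb E\bar\nu\le\tau/m$. The *size* of a weight vector is

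$$N(w)=\sum_b(\nu_b+\bar\nu)\,w_b^2 .$$

This is a squared norm in the units of the value function. It is much larger than $\|\tilde\Phi w\|_\mu^2$ when, for example, the estimate relies on cancellation between large weights. For $\kappa\ge1$, the optimal ridge losses are

$$\tilde L_\kappa=\min_w\Big\{\operatorname{err}(\tilde\Phi w)+\frac{N(w)}\kappa\Big\},\qquad \bar L_\kappa=\min_w\Big\{\operatorname{err}(\bar\Phi w)+\frac{N(w)}\kappa\Big\}.$$

Until the end of the proof of Theorem 2, we assume that $\varepsilon:=\kappa^{3/2}\ell/\sqrt m$ is below a small absolute constant. In particular, $m$ is large and $\kappa\le m^{1/3}$.

### 3.1 Hashing as a Random Matching

Call each of the $2m$ possible values of $(h(j),\xi(j))$ a *site*. For a site $i$, put

$$u_i=\sum_{j:\,(h(j),\xi(j))=i}\Phi_j-\frac1{2m}\sum_j\Phi_j,\qquad d_i=\|u_i\|_\mu^2+\frac{\bar\nu}2 .$$

Then $\bar\Phi_b=u_{b,+}+u_{b,-}$ and $\tilde\Phi_b=u_{b,+}-u_{b,-}$. By the parallelogram law, $d_{b,+}+d_{b,-}=\nu_b+\bar\nu$.

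Permuting the sites does not change the law of the hash. We may therefore fix the vectors $u_i$ and pair them into cells uniformly at random. If $\bar\nu=0$ the two losses are equal, so assume $\bar\nu>0$. We work in orthonormal coordinates for $\langle\cdot,\cdot\rangle_\mu$, write $y$ for $Q$, and let $i,j$ denote sites. The only properties we need are

$$\sum_iu_i=0,\qquad\|u_i\|^2\le d_i,\qquad\frac1{2m}\sum_jd_j\le2d_i .\tag{3}$$

An *edge* $e=\{i,j\}$ with sign $\sigma$ carries the vector $v_e=(u_i+\sigma u_j)/\sqrt{d_i+d_j}$, whose overall sign is immaterial. Note that $\|v_e\|^2\le2$. A *$(p,q)$-configuration* is a uniformly random collection of disjoint edges, $p$ positive and $q$ negative. Sites in no edge are *spare*. Define

$$M=\sum_ev_ev_e^T,\qquad G=(\kappa^{-1}I+M)^{-1},\qquad F(p,q)=\mathbb E\,y^TGy .$$

By the ridge regression formula, the conditional expectations of $\bar L_\kappa$ and $\tilde L_\kappa$ are $F(m,0)/\kappa$ and $F(0,m)/\kappa$. The function $F$ is nonincreasing in each argument, and $F\ge\|y\|^2/(2m+1)$.

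Suppose that adding an edge vector $v$ changes $G$ into $G'$. Then $G=G'+Gvv^TG'$, and

$$y^T(G-G')y=\frac{(y^TGv)^2}{1+v^TGv}=(y^TGv)(y^TG'v)\le3\kappa\,(y^TG'v)^2 .\tag{4}$$

Since $M\preceq G^{-1}$, every vector $z$ satisfies

$$\sum_e(z^TGv_e)^2\le z^TGz .\tag{5}$$

Now let $v$ be a uniformly random positive edge on the spare sites. The $p+1$ positive edges are exchangeable, so (5) gives the first inequality below, and (4) then gives the second:

$$\mathbb E(y^TG'v)^2\le\frac{F(p+1,q)}{p+1},\qquad F(p,q)\le\Big(1+\frac{3\kappa}{p+1}\Big)F(p+1,q).\tag{6}$$

The corresponding bounds hold for a negative edge, with $q+1$ in the denominators. Our first lemma extends (5) from edges to sites.

**Lemma 1.** *Let $p+q\ge m/2$. With probability at least $1-m^{-5}$,*

$$\sum_i\frac{(z^TGu_i)^2}{d_i}\le C\kappa\ell\;z^TGz\quad\text{for all }z,\tag{7}$$

*and (7) remains true after deleting any one edge.*

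*Proof.* Some sign $\sigma$ has at least $T=\lceil m/4\rceil$ edges. For each pair $e$ of sites, let $Y_e=v_ev_e^T$ with this sign. Let $\bar Y$ be the average of $Y_e$ over all pairs, and let $W=\sum_iu_iu_i^T/d_i$.

Put $t_i=z^Tu_i$. By (3), $\sum_{j\ne i}(t_i+\sigma t_j)=(2m-1-\sigma)t_i$ and $\sum_{j\ne i}(d_i+d_j)\le6md_i$. Cauchy–Schwarz gives

$$\sum_{j\ne i}\frac{(t_i+\sigma t_j)^2}{d_i+d_j}\ge\frac{(2m-2)^2t_i^2}{6md_i}.$$

Summing over $i$ yields $W\preceq24m\bar Y\preceq96\,T\bar Y$.

Let $\Lambda$ be a large constant multiple of $\ell$. Set $Z=(\Lambda I+T\bar Y)^{-1/2}$, $Y'_e=ZY_eZ$ and $\bar Y'=Z\bar YZ$. Then $\|Y'_e\|\le2/\Lambda$ and $T\bar Y'\preceq I$. The matrices $Y_e'$ are supported on the span of the $u_i$, which has dimension at most $2m$.

Reveal $T$ edges $e_1,\dots,e_T$ of sign $\sigma$ in random order. Let $U_t$ be the set of sites not used by the first $t$ of them, so $|U_t|\ge m$. The Doob martingale of $\sum_sY'_{e_s}$ is

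$$X_t=\sum_{s\le t}Y'_{e_s}+a_t\sum_{e\subset U_t}Y'_e,\qquad a_t=(T-t)\Big/\binom{|U_t|}2\le\frac Cm .$$

Its increment is the conditionally centered version of $A_t-B_t$, where

$$A_t=Y'_{e_t},\qquad B_t=a_t\sum_{e\subset U_{t-1},\ e\cap e_t\ne\emptyset}Y'_e .$$

Both matrices are positive semidefinite. Both have norm at most $C/\Lambda$, since at most $4m$ pairs meet $e_t$. A given pair equals $e_t$ with conditional probability at most $C/m^2$, and meets it with conditional probability at most $C/m$. Hence the conditional means of $A_t$ and $B_t$ are at most $C\bar Y'$.

Using $(A_t-B_t)^2\preceq2A_t^2+2B_t^2$, the conditional variance of each increment is at most $(C/\Lambda)\bar Y'$. These variances sum to at most $(C/\Lambda)I$. By (2), $\|X_T-X_0\|\le1/2$ with probability at least $1-m^{-5}$.

On this event $T\bar Y-M\preceq\frac12(\Lambda I+T\bar Y)$, so

$$W\preceq96(\Lambda I+2M)\preceq C\kappa\ell\,G^{-1}.$$

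This implies (7). Deleting an edge lowers $M$ by at most $2I$, which changes only the constant. $\square$

For spare sites $i\ne j$, define

$$c_i=y^TGu_i,\qquad S_i=d_i+u_i^TGu_i,\qquad K_{ij}=u_i^TGu_j,\qquad\theta_{ij}=\frac{K_{ij}^2}{S_iS_j}\le1 .$$

The next lemma shows that spare sites are nearly orthogonal with respect to $G$, even when they are weighted by their usefulness for predicting $y$.

**Lemma 2.** *Let $m/2\le p+q\le m-2$, and let $i\ne j$ be uniformly random spare sites. Then*

$$\mathbb E\frac{c_i^2}{S_i}\le\frac{C\kappa\ell}mF(p,q),\qquad\mathbb E\Big[\frac{c_i^2}{S_i}\theta_{ij}\Big]\le C\Big(\frac{\kappa\ell}m\Big)^2F(p,q).$$

*Proof.* Join $i$ and $j$ to two further random spare sites, using the majority sign. Call the new edges $e(i)$ and $e(j)$, and the new resolvent $G'$. The enlarged configuration is uniformly distributed. Conditionally on it, $(i,j)$ is uniform among ordered pairs of sites lying in different edges of the majority sign. There are at least $m^2/4$ such pairs. For each pair, $G$ is recovered by deleting $e(i)$ and $e(j)$. Thus $c_i$ and $S_i$ depend on the pair, and $\theta_{ij}=\theta_{ji}$.

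Suppose that the enlarged configuration satisfies the conclusion of Lemma 1. For each site $i$ in an edge of the majority sign, put

$$\omega_i=\frac{(u_i^TG'y)^2}{d_i}+2\kappa\,(v_{e(i)}^TG'y)^2 .$$

By (5) and (7), $\sum_i\omega_i\le C\kappa\ell\,y^TG'y$. The resolvent identity gives

$$c_i=u_i^TG'y+\sum_{e\in\{e(i),e(j)\}}(u_i^TGv_e)(v_e^TG'y).$$

Cauchy–Schwarz gives $(u_i^TGv_e)^2\le2\kappa S_i$, and therefore

$$c_i^2/S_i\le3(\omega_i+\omega_j).\tag{8}$$

Next fix $i$, and obtain $G''$ from $G'$ by deleting only $e(i)$. This matrix does not depend on $j$, and

$$K_{ij}=u_j^TG''u_i+(u_j^TGv_{e(j)})(v_{e(j)}^TG''u_i).$$

Since $G\succeq G''$, we have $S_i\ge d_i+u_i^TG''u_i$. Applying (5) and (7) to $G''$,

$$\sum_j\theta_{ij}\le\frac{\sum_j\big[2(u_j^TG''u_i)^2/d_j+4\kappa(v_{e(j)}^TG''u_i)^2\big]}{d_i+u_i^TG''u_i}\le C\kappa\ell .\tag{9}$$

By (8), the sum of $c_i^2/S_i$ over pairs is at most $Cm\kappa\ell\,y^TG'y$. By (8), (9) and the symmetry of $\theta$, the sum of $\theta_{ij}c_i^2/S_i$ is at most $C(\kappa\ell)^2y^TG'y$. Divide by the number of pairs and use $\mathbb E\,y^TG'y\le F(p,q)$.

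Finally, $c_i^2/S_i\le\kappa\|y\|^2\le\kappa(2m+1)F(p,q)$ always holds. The exceptional event of Lemma 1 thus contributes at most $3m^{-3}F(p,q)$ to either expectation. $\square$

**Lemma 3.** *Let $p+q=m-r-1\ge m/2$ with $r\ge1$. Then*

$$F(p+1,q)-F(p,q+1)\le\frac{C\kappa\ell}m\Big(\frac1r+\sqrt{\frac\kappa{p+1}}+\sqrt{\frac\kappa{q+1}}\Big)F(p,q).$$

*Proof.* Join two random spare sites $i,j$ by an edge with sign $\sigma$ and vector $v_\sigma$. By (4), $y^TGy$ decreases by

$$g_\sigma=\frac{(c_i+\sigma c_j)^2}{(S_i+S_j)(1+\sigma\rho)},\qquad\text{where }\rho=\frac{2K_{ij}}{S_i+S_j}.$$

The quantity to be bounded is $\mathbb E[g_--g_+]$. Expanding $(1+\rho)g_+-(1-\rho)g_-$ gives the identity

$$g_--g_+=-\frac{4c_ic_j}{S_i+S_j}+\rho\,(g_++g_-).\tag{10}$$

Condition on the configuration, and sum over its $2r+2$ spare sites, including the diagonal:

$$\sum_{i,j}\frac{c_ic_j}{S_i+S_j}=\int_0^\infty\Big(\sum_ic_ie^{-tS_i}\Big)^2dt\ge0 .$$

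Removing the diagonal and applying Lemma 2, the first term of (10) has expectation at most

$$\frac2{2r+1}\,\mathbb E\frac{c_i^2}{S_i}\le\frac{C\kappa\ell}{rm}F(p,q).$$

For the second term, note that $\rho^2\le\theta_{ij}$ and $S_i\le2\kappa d_i$. Hence

$$(y^TGv_\sigma)^2\le\frac{c_i^2}{d_i}+\frac{c_j^2}{d_j}\le2\kappa\Big(\frac{c_i^2}{S_i}+\frac{c_j^2}{S_j}\Big).$$

Write $g_+=(y^TGv_+)(y^TG'v_+)$ as in (4). Cauchy–Schwarz, Lemma 2 and (6) give

$$\mathbb E|\rho|g_+\le\big(\mathbb E\rho^2(y^TGv_+)^2\big)^{1/2}\big(\mathbb E(y^TG'v_+)^2\big)^{1/2}\le\frac{C\kappa^{3/2}\ell}{m\sqrt{p+1}}F(p,q).$$

The same argument bounds $\mathbb E|\rho|g_-$, with $q+1$ in place of $p+1$. $\square$

### 3.2 The Comparison Theorem

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every problem and feature map as in Section 2, every $m\ge2$, and every $\kappa\ge1$ such that $\varepsilon=\kappa^{3/2}\log m/\sqrt m\le c$,*

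$$\mathbb E\operatorname{err}(\hat Q_1)\le\mathbb E\bar L_\kappa\le(1+C\varepsilon)\,\mathbb E\tilde L_\kappa .$$

*Proof.* The first inequality holds because $\hat Q_1$ is the projection of $Q$ onto a space containing the columns of $\bar\Phi$.

For the second, set $r=\lceil\sqrt m\rceil$ and $F^*=\max_pF(p,m-r-p)$. If $p+q=m-r-1$, then (6) applied to the majority sign gives $F(p,q)\le(1+12\kappa/m)F^*\le2F^*$. Sum Lemma 3 along the path from $(0,m-r)$ to a point attaining $F^*$:

$$F^*-F(0,m-r)\le C\Big(\frac{\kappa\ell}r+\frac{\kappa^{3/2}\ell}{\sqrt m}\Big)F^*\le C\varepsilon F^* .$$

For small $c$, this gives $F^*\le(1+C\varepsilon)F(0,m-r)$.

It remains to match the spare sites at the two ends. Monotonicity gives $F(m,0)\le F(m-r,0)\le F^*$. Applying (6) $r$ times gives

$$F(0,m-r)\le e^{6\kappa r/m}F(0,m)\le(1+C\varepsilon)F(0,m).$$

Thus $F(m,0)\le(1+C\varepsilon)F(0,m)$. Averaging over the vectors $u_i$ completes the proof. $\square$

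The proof uses only that the law of the hash is invariant under permutations of the sites. Any hash family has this property once it is composed with a random permutation of its $2m$ values.

**Corollary 1.** *Let $B\ge1$. Let $w$ be any weight vector, possibly depending on the hash and on data, with $\mathbb EN(w)\le B\|Q\|_\mu^2$. Then for every $\lambda\in[0,1]$,*

$$\mathbb E\operatorname{err}(\hat Q_\lambda)\le\beta\Big[\mathbb E\operatorname{err}(\tilde\Phi w)+C\Big(\frac{B^3\log^2m}m\Big)^{1/5}\|Q\|_\mu^2\Big].$$

*Proof.* By (1), it suffices to treat $\lambda=1$. Take $\kappa=(B\sqrt m/\ell)^{2/5}\ge1$, so that $\varepsilon=B/\kappa=(B^3\ell^2/m)^{1/5}$. If $\varepsilon>c$, the claim follows from $\operatorname{err}(\hat Q_1)\le\|Q\|_\mu^2$. Otherwise apply Theorem 2, using $\tilde L_\kappa\le\|Q\|_\mu^2$ and $\mathbb E\tilde L_\kappa\le\mathbb E\operatorname{err}(\tilde\Phi w)+\varepsilon\|Q\|_\mu^2$. $\square$

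### 3.3 Overloaded Tables

Hashing is meant for problems whose features span many more directions than the table can hold. A quantitative form of this condition bounds the learned weights automatically. We can then compare the two unregularized algorithms.

**Theorem 3.** *There are absolute constants $C_0,C$ with the following property. Suppose that, for some $B\ge1$,*

1. *$\|\Phi_j\|_\mu^2\le B\tau/m$ for every feature $j$, and*
2. *the eigenvalues of $\Sigma$ other than the largest $\lceil C_0Bm\log^2m\rceil$ sum to at least $\tau/B$.*

*Then for every reward function and every $\lambda\in[0,1]$,*

$$\mathbb E\operatorname{err}(\hat Q_\lambda)\le\beta\Big[\mathbb E\operatorname{err}(\tilde Q_\lambda)+C\Big(\frac{B^6\log^8m}m\Big)^{1/5}\|Q\|_\mu^2\Big].$$

*Proof.* Let $\Sigma'\preceq\Sigma$ be the spectral part of $\Sigma$ described in condition 2. Put $a=\operatorname{tr}\Sigma'/m\ge\tau/(Bm)$ and $s=\|\Sigma'\|$. Then $s\le\tau/(C_0Bm\ell^2)\le a/(C_0\ell^2)$.

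Let $H$ be the $m\times n$ matrix whose column $H_j$ has the single nonzero entry $\xi(j)$ in row $h(j)$, so that $\tilde\Phi=\Phi H^T$. Write $H\Sigma'H^T=\Delta+X$, where

$$X=\sum_{j\ne l}\Sigma'_{jl}H_jH_l^T$$

and $\Delta$ is diagonal. Let $|\cdot|_p$ denote the $L^p$ norm of the operator norm, with $p=\lceil\ell\rceil$.

Each diagonal entry of $\Delta$ has mean $a$ and is a sum of independent terms in $[0,s]$. For large $C_0$, Chernoff bounds give $|\Delta|_p\le Ca$, and $\Delta\succeq(a/2)I$ with probability at least $1-1/m$.

To bound $X$ we use the standard decoupling argument [16]. The matrix $X$ is four times the average, over uniformly random sets $J$, of its terms with $j\in J$ and $l\notin J$. Each such partial sum is distributed as a conditional expectation of $H\Sigma'H'^T$, where $H'$ is an independent copy of $H$. Hence $|X|_p\le4|H\Sigma'H'^T|_p$.

Given $H$, the latter matrix is the independent centered sum $\sum_lz_lH_l'^T$, where $z_l$ are the columns of $H\Sigma'$. Since $\sum_lz_lz_l^T\preceq sH\Sigma'H^T$, both variance parameters and every $\|z_l\|^2$ are at most $s\|H\Sigma'H^T\|$. Integrating (2) gives

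$$|X|_p\le C\ell\sqrt{s\,(Ca+|X|_p)} .$$

For large $C_0$, this forces $|X|_p\le a/(4e)$. By Markov's inequality, $\|X\|\le a/4$ with probability at least $1-1/m$.

Each $u_i$ is a sum of independent centered vectors of norm at most $\sqrt{B\tau/m}$, with total variance at most $\tau/(2m)$. By (2) and a union bound, $\max_b\nu_b\le CB\ell^2\tau/m$ with probability at least $1-1/m$.

When all three events hold, $H\Sigma H^T\succeq\frac\tau{4Bm}I$, and so $N(w)\le CB^2\ell^2\|\tilde\Phi w\|_\mu^2$ for every $w$. On this event let $w$ represent $\tilde Q_1$, and otherwise let $w=0$. Then $N(w)\le CB^2\ell^2\|Q\|_\mu^2$, and by (1),

$$\mathbb E\operatorname{err}(\tilde\Phi w)\le\mathbb E\operatorname{err}(\tilde Q_\lambda)+3\|Q\|_\mu^2/m .$$

Corollary 1 finishes the proof. $\square$

For binary features with $k$ active at a time, condition 1 holds whenever $k\ge m/B$. Condition 2 allows $\Sigma$ to be singular and to have very large leading eigenvalues.

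## 4 Analytical Study of the Signs

We now examine three ways in which signs can matter. The first two mark the limits of Corollary 1.

### 4.1 Large Weights

**Proposition 1.** *For every sufficiently large $m$, there are a problem with $\|Q\|_\mu=1$ and weights $w$ such that*

$$\mathbb EN(w)\le C\sqrt m,\qquad\mathbb E\operatorname{err}(\tilde\Phi w)\le0.14,\qquad\mathbb E\operatorname{err}(\hat Q_1)\ge0.21 .$$

*Proof.* Take an even $n\sim\sqrt m$, and let $x\in\{\pm1\}^n$ split the features into two equal classes. Let $P$ project onto $\{\mathbf 1,x\}^\perp$. Use one action and $n+1$ states, sampled independently and uniformly. Any $Q$ is attained by some reward, so we can choose $\Phi$ and $Q$ with

$$\operatorname{err}(\Phi\theta)=50\|P\theta\|^2+(x^T\theta/n-1)^2 .$$

Here $\tau\le50n+1$, and the error vanishes exactly when $\theta=x+t\mathbf 1$ for some $t$.

By the Poisson limit for the birthday problem, triple collisions have vanishing probability. The numbers of collisions of the following four kinds converge to independent Poisson variables.

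| Colliding features | Signs | Mean | Requirement on $t$ under tug-of-war |
|---|---|---|---|
| Different classes | Equal | $1/8$ | Impossible |
| Different classes | Opposite | $1/8$ | $t=0$ |
| Both in class $+1$ | Opposite | $1/16$ | $t=-1$ |
| Both in class $-1$ | Opposite | $1/16$ | $t=1$ |

Other collisions impose no requirement. Tug-of-war hashing can therefore represent $x+t\mathbf 1$ for some $t\in\{0,\pm1\}$ with limiting probability

$$e^{-3/8}\big(e^{1/8}+2(e^{1/16}-1)\big)>0.867 .$$

Use this representation when it exists, with zero weight on empty cells, and use $w=0$ otherwise. The expected error is eventually below $0.14$. Since $|w_b|\le2$, we have $\mathbb EN(w)\le8\tau$.

Under standard hashing, a collision between the classes forces two coordinates with opposite values of $x$ to be equal. With $a=x^T\theta/n$, this implies $\|P\theta\|^2\ge2a^2$. The error is then at least $100a^2+(1-a)^2\ge100/101$. Such a collision has limiting probability $1-e^{-1/4}>0.221$. $\square$

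Theorem 2 therefore cannot be extended, with a factor $1+o(1)$, to all $\kappa$ of order $\sqrt m$.

### 4.2 Bootstrapping and Bias

**Proposition 2.** *Fix $\gamma$ and $\lambda$. There are sequences of problems, with $m\to\infty$, of each of the following kinds.*

*(a) $\|Q\|_\mu^2=3/4$, the weights of $\tilde Q_\lambda$ have bounded expected size, and*

$$\mathbb E\operatorname{err}(\tilde Q_\lambda)\to\frac3{8\beta},\qquad\liminf\mathbb E\operatorname{err}(\hat Q_\lambda)\ge\frac1{54}.$$

*(b) The features are one-hot, $\hat Q_\lambda=Q=\mathbf 1$, and $\lim\mathbb E\langle\mathbf 1,\tilde Q_\lambda\rangle_\mu\le2/3$.*

*Proof.* Use one action and $n$ states, sampled independently and uniformly. State $s$ has a single nonzero feature, private to it, with value $\chi(s)\in\{\pm1\}$. Choose the limit of $n/m$ so that the expected number of occupied cells is $(1-\eta+o(1))n$, where $\eta=1/(2\beta)$.

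For either method, let $V$ be the limit of SARSA($\lambda$). Put $x=\langle\mathbf 1,V-Q\rangle_\mu$ and $\Pi^\perp=I-\Pi$. Here $T^\lambda V=Q+\gamma_\lambda x\mathbf 1$, so

$$V=\Pi(Q+\gamma_\lambda x\mathbf 1),\qquad x=-\frac{\langle\mathbf 1,\Pi^\perp Q\rangle_\mu}{1/\beta+\gamma_\lambda\langle\mathbf 1,\Pi^\perp\mathbf 1\rangle_\mu}.\tag{11}$$

In particular, $|x|\le\beta\|Q\|_\mu$.

If states $s,s'$ share a cell containing $n_b$ states, then $\Pi_{ss'}=\zeta(s)\zeta(s')/n_b$, and otherwise $\Pi_{ss'}=0$. Here $\zeta=\chi$ for standard hashing and $\zeta=\chi\xi$ for tug-of-war hashing. The diagonal entries have mean $1-\eta+o(1)$. The off-diagonal entries have mean zero with signs. Without signs they have mean $\chi(s)\chi(s')(\eta+o(1))/n$, by symmetry and because $\Pi\chi=\chi$.

For bounded $f,g$, changing one hash value changes $\langle f,\Pi g\rangle_\mu$ by $O(1/n)$. By the Efron–Stein inequality, up to terms that vanish in probability,

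$$\langle f,\tilde\Pi^\perp g\rangle_\mu=\eta\langle f,g\rangle_\mu,\qquad\langle f,\hat\Pi^\perp g\rangle_\mu=\eta\big(\langle f,g\rangle_\mu-\langle f,\chi\rangle_\mu\langle\chi,g\rangle_\mu\big).$$

All quantities are bounded, so their expectations converge too.

For (a), let $\chi$ have mean $1/2$ and take $Q=\chi-\frac12\mathbf 1$. With signs, (11) gives $x\to0$ and error tending to $3\eta/4$. The weights are signed cell averages of the bounded function $Q+\gamma_\lambda x\mathbf 1$, and $\tau=1$, so their expected size is bounded. Without signs,

$$x\to\frac{3\eta/8}{1/\beta+3\gamma_\lambda\eta/4}\ge\frac3{22},$$

and the error is at least $x^2$.

For (b), take $\chi=Q=\mathbf 1$. Then $Q$ lies in the span of $\hat\Phi$, so $\hat Q_\lambda=Q$. With signs, $x\to-\eta/(1/\beta+\gamma_\lambda\eta)\le-1/3$. $\square$

Part (a) shows that the factor $\beta$ in Corollary 1 cannot be reduced below $\beta/21$. Part (b) shows that Corollary 1 has no converse. Signs can remove a third of the value in a problem that standard hashing solves exactly.

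### 4.3 Learning Speed

Consider Monte Carlo learning from independent pairs $(s_t,a_t)\sim\mu$, with independent returns $Y_t$ of conditional mean $Q(s_t,a_t)$. Let $\sigma_Y^2=\mathbb E(Y_t-Q(s_t,a_t))^2$. With hashed feature vector $\psi_t$ and $w_0=0$, the update is

$$\delta_t=Y_t-w_t\cdot\psi_t,\qquad w_{t+1}=w_t+\alpha\delta_t\psi_t .$$

**Proposition 3.** *(a) Suppose that the features are binary with exactly $k$ active, and that $\langle\mathbf 1,Q\rangle_\mu=0$. With standard hashing, the mean update is unstable if $\alpha>2m/k^2$. If $0<\alpha\le2m/k^2$, then*

$$\mathbb E\operatorname{err}(\hat\Phi w_t)\ge\|Q\|_\mu^2-\frac{4tm}{k^2}\|\Phi^TDQ\|^2 .$$

*(b) For arbitrary features, let $\kappa$ and $\varepsilon$ be as in Theorem 2 and let $0<\eta<1$. Run centered hashing with $\alpha=\eta/\max_{s,a}\|\bar\phi(s,a)\|^2$ for $T=\lceil\kappa/(\alpha\bar\nu)\rceil$ steps. Let $w^{\rm av}$ be the average of $w_0,\dots,w_{T-1}$, or zero if $\bar\Phi=0$. Then*

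$$\mathbb E\operatorname{err}(\bar\Phi w^{\rm av})\le\frac{(1+C\varepsilon)\,\mathbb E\tilde L_\kappa+\eta\sigma_Y^2}{1-\eta}.$$

*Proof.* (a) Since $\hat\Phi\mathbf 1=k\mathbf 1$, the matrix $\hat\Phi^TD\hat\Phi$ has an eigenvalue of at least $k^2/m$. This proves instability. Given the hash, the mean residual at time $t$ is $(I-\alpha\hat\Phi\hat\Phi^TD)^tQ$. By Jensen's inequality and $(1-x)^{2t}\ge1-2tx$, the expected error is at least $\|Q\|_\mu^2-2\alpha t\|\hat\Phi^TDQ\|^2$. The entries of $\Phi^TDQ$ sum to zero, so $\mathbb E\|\hat\Phi^TDQ\|^2=(1-1/m)\|\Phi^TDQ\|^2$.

(b) We use the potential argument of Cesa-Bianchi et al. [3]. Let $w$ attain $\bar L_\kappa$, and put $\delta_t^*=Y_t-w\cdot\psi_t$. Then

$$\|w_t-w\|^2-\|w_{t+1}-w\|^2\ge\alpha\big[(2-\eta)\delta_t^2-2\delta_t\delta_t^*\big]\ge\alpha\big[(1-\eta)\delta_t^2-\delta_t^{*2}\big].$$

Average over $t$ and take expectations given the hash. Since $\|w\|^2/(\alpha T)\le N(w)/\kappa$, convexity gives

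$$(1-\eta)\,\mathbb E[\operatorname{err}(\bar\Phi w^{\rm av})\mid h,\xi]\le\bar L_\kappa+\eta\sigma_Y^2 .$$

This also holds when $\bar\Phi=0$. Now apply Theorem 2. $\square$

For example, take two equally likely states, each with $k\gg m$ private binary features, and noiseless returns $\pm1$. By part (a), standard hashing with a stable step size has expected error at least $1-2tm/k$. With either signs or centering, Chebyshev's inequality shows that the two hashed vectors have Gram matrix $k(I+O(m^{-1/2}))$ in probability. The step size $1/k$ then fits both values, up to a vanishing error, as soon as both states have been seen. The signs save a factor of order $k/m$ in time, and centering saves the same factor.

In the Atari experiments of [2], the tuned step sizes for standard hashing were $0.01$, $0.05$ and $0.2$ at $m=1{,}000$, $5{,}000$ and $20{,}000$. These are proportional to $m$, while the tug-of-war step size was constant. The pattern is consistent with part (a), although our results do not cover those control experiments.

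## 5 Conclusion

We compared signed and unsigned hashing on the same problem and with the same memory. For SARSA(1), erasing the signs costs asymptotically nothing when the competing weights have moderate size, or when the table is overloaded in the sense of Theorem 3. In these regimes, unbiased inner products do not yield a better limiting value function. Signs can still help through bootstrapping, by a factor of order $(1-\gamma\lambda)/(1-\gamma)$, and by permitting larger steps.

Two questions remain open. The largest weight size for which the comparison holds lies between $m^{1/3}$, up to logarithms, and $m^{1/2}$, and we have not determined the exponent. Our results also concern a fixed policy, so they do not say which method learns better policies.
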